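\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[inline]{enumitem}
\hypersetup{colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\MF}{\mathcal{F}^*}
\newcommand{\cE}{\mathcal{E}}

\begin{document}
\title{Polynomial-Time Sampling for Stochastic Partitioned Attractive Models with Mixed External Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inference in attractive binary pairwise graphical models (ferromagnetic Ising models) is tractable when all external fields have the same sign, and \#BIS-hard when the signs are mixed. Park et al.\ proved that the Swendsen-Wang sampler mixes rapidly on dense stochastic partitioned graphs with fields of one sign, and pointed to this hardness as the reason for the restriction. We ask whether mixed fields are actually hard on these graphs, and prove that they are not. We give a polynomial-time sampler and a fully polynomial randomized approximation scheme for the partition function, for arbitrary fields and at every temperature. The couplings within each block must be either of comparable size or at least of order $1/\log n$. For uniform coupling $\beta$ on $G(n,1/2)$, earlier polynomial-time algorithms required $\beta=O(n^{-1/2})$. The main step is to show that the naive mean-field approximation is within a polynomial factor of the partition function, uniformly in the fields and the temperature. We also show that the Swendsen-Wang sampler itself becomes exponentially slow under mixed fields, and that \#BIS-hardness returns if our assumptions are relaxed by a polynomial factor.
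\end{abstract}

\section{Introduction}

Most learning and inference tasks for a graphical model come down to sampling from it or estimating its partition function. For binary variables with pairwise interactions, the model is the Ising model. Given a graph $G=(V,E)$ on $n$ vertices, couplings $[\beta_{uv}]$ and external fields $[\gamma_v]$, it is the distribution on $\{-1,1\}^V$ given by
\begin{equation}\label{eq:ising}
\mu(\sigma)=\frac1Z\exp\Big(\sum_{(u,v)\in E}\beta_{uv}\sigma_u\sigma_v+\sum_{v\in V}\gamma_v\sigma_v\Big).
\end{equation}
We consider ferromagnetic Ising models (FIMs), also called attractive models, in which all $\beta_{uv}\ge0$.

The complexity of an FIM depends on the signs of the fields. If they agree, then $Z$ has a fully polynomial randomized approximation scheme (FPRAS) on every graph \cite{JS}. If they are mixed, then approximating $Z$ is equivalent to \#BIS, the problem of approximately counting independent sets in bipartite graphs \cite{GJ07}, for which no FPRAS is known \cite{DGGJ}. Mixed fields are hard to avoid in applications, since observing a few variables with different values already creates them.

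Park, Jang, Galanis, Shin, \v{S}tefankovi\v{c} and Vigoda \cite{Park} studied FIMs on stochastic partitioned graphs. This family contains the stochastic block models and the bipartite graphs of restricted Boltzmann machines (RBMs). They proved that the Swendsen-Wang sampler mixes in $O(\log n)$ steps when edge probabilities and couplings are $\Omega(1)$ and the fields have one sign. They considered the last assumption unavoidable in view of \cite{GJ07}, although the sampler did well with mixed fields in their experiments. The hard instances of \cite{GJ07}, however, are not stochastic partitioned graphs. This raises the following question.
\begin{quote}
\emph{Can mixed fields make an attractive model on a dense stochastic partitioned graph computationally hard?}
\end{quote}
An adversary who chooses the fields has considerable power. Large fields freeze any chosen set of vertices, so every induced subgraph is available. Fields can also be tuned to produce many competing ground states.

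We show that the answer is nevertheless no. For worst-case fields, we sample from \eqref{eq:ising} and approximate $Z$ in polynomial time (Theorem~\ref{thm:alg}). The running time does not depend on the temperature, so one algorithm covers the scale $\beta_{uv}=\Theta(1/n)$, the scale $\beta_{uv}=\Omega(1)$, and every scale between them. It rests on the fact that the naive mean-field approximation to $\log Z$ has error $O(\log n)$ on these graphs (Theorem~\ref{thm:mf}). For the Swendsen-Wang sampler the sign restriction really is needed (Theorem~\ref{thm:sw}), but the cause is a bottleneck of that particular chain. Theorem~\ref{thm:hard} shows where hardness does begin.

\vspace{0.1in}
\noindent{\bf Related work.}
The closest algorithmic result is due to Koehler, Lee and Risteski \cite{KLR}. They allow arbitrary fields when all but $O(1)$ eigenvalues of the interaction matrix lie in an interval of length less than one, at a cost exponential in the negative outliers. On $G(n,1/2)$ with uniform coupling $\beta$, this covers $\beta=O(n^{-1/2})$. For larger $\beta$ and worst-case fields, the best bound we know of is the general $\exp(\widetilde O(n^{1/3}))$-time algorithm of Liu and Yin \cite{LY}. Other polynomial-time algorithms for related problems restrict the fields. Examples are those for strong random fields on bounded-degree graphs \cite{HLPRW}, for low-temperature models on expanders \cite{JKP}, for independent sets in dense regular bipartite graphs \cite{CDKP}, and for positively weighted RBMs \cite{FGY}. The Swendsen-Wang sampler mixes in polynomial time on all graphs when the fields have one sign \cite{GuoJ,FGW}. Ying \cite{Ying} pointed out that mixed boundary conditions on lattices obstruct it.

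General bounds on the mean-field error were proved in \cite{BM,JKM,JKR,Eldan,Augeri}. They are stated in terms of the rank or of norms of the interaction matrix $J$; for example, \cite{Augeri} gives $O(\sqrt n\|J\|_F)$. On $G(n,1/2)$ they are no better than the trivial $O(n)$ once $\beta\ge n^{-1/2}$.

Both components of our algorithm are known. Koehler \cite{Koehler}, using \cite{SF}, observed that the mean-field value of an FIM with mixed fields can be computed by graph cuts. Sinclair and Jerrum \cite{SJ} showed that coarse estimates for a self-reducible problem can be boosted by a walk on a tree, and \cite{LY} applies this walk to log-supermodular weights with a different estimator. Our contribution is Theorem~\ref{thm:mf}, which makes the combination run in polynomial time. Its proof uses the classical duplicated variables of \cite{Lebowitz,Percus}. Disagreements between two independent samples also drive the recent work \cite{GS} on sparse random graphs, and self-consistent tilts similar to our measures $\nu_s$ appear in \cite{KLR}.

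\section{Preliminaries}

\subsection{Mean-Field Approximation}
Let $J$ be the symmetric matrix with $J_{uv}=\beta_{uv}$ for $(u,v)\in E$ and all other entries zero. Then $\mu(\sigma)\propto\exp(\frac12\sigma^\top J\sigma+\gamma^\top\sigma)$. Logarithms are natural, and $h(x)$ is the entropy of a $\pm1$ variable with mean $x$. The \emph{naive mean-field value} is
\[
\MF=\max_{x\in[-1,1]^V}\Big\{\tfrac12x^\top Jx+\gamma^\top x+\sum_vh(x_v)\Big\}.
\]
The error $\log Z-\MF$ is the minimum of $\KL(\nu\|\mu)$ over product measures $\nu$, so it is nonnegative.

\subsection{Random Clusters and the Swendsen-Wang Sampler}
The random-cluster measure with couplings $J$ gives an edge set $\omega$ a weight proportional to $2^{c(\omega)}\prod_{e\in\omega}(1-e^{-2J_e})\prod_{e\notin\omega}e^{-2J_e}$. Here $c(\omega)$ is the number of connected components, called clusters. Giving each cluster an independent uniform sign produces a sample of the zero-field FIM \cite{ES}.

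A step of the Swendsen-Wang sampler \cite{SW}, in the form used in \cite{Park}, keeps each monochromatic edge independently with probability $1-e^{-2\beta_{uv}}$. Each resulting cluster $C$ then receives the spin $\pm1$ with probability proportional to $\exp(\pm\sum_{v\in C}\gamma_v)$. The mixing time $T_{\rm mix}$ is the number of steps needed to come within total variation distance $1/4$ of $\mu$ from the worst initial state.

\subsection{Correlations and Two Independent Copies}\label{sec:copies}
An FIM remains an FIM when we condition on some spins or multiply it by the exponential of an affine function, since only the fields change. By the FKG inequality \cite{FKG}, in an FIM with arbitrary fields any two increasing events are positively correlated, as are any two decreasing events. In particular, $\Cov(\sigma_u,\sigma_v)\ge0$.

Let $\sigma,\sigma'$ be independent samples of an FIM $\nu$ with interaction matrix $J'$, and set
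\[
\eta=(\sigma+\sigma')/2,\qquad\tau=(\sigma-\sigma')/2,\qquad D=\{v:\sigma_v\ne\sigma'_v\}.
\]
The vector $\eta$ determines $D$, and $\tau$ vanishes outside $D$. We have $\frac12\sigma^\top J'\sigma+\frac12\sigma'^\top J'\sigma'=\eta^\top J'\eta+\tau^\top J'\tau$, and the field terms depend only on $\eta$. Therefore
\begin{equation}\label{eq:tau}
\Pr(\tau\mid\eta)\propto\exp(\tau^\top J'\tau),\qquad\tau\in\{-1,1\}^D.
\end{equation}
This is the zero-field FIM on $D$ with couplings $2J'$. Moreover, $\Cov_\nu(\sigma_u,\sigma_v)=2\,\E[\tau_u\tau_v]$.

\section{Main Results}
The stochastic partitioned graph $G(n,[\alpha_i],[p_{ij}])$ has parts $V_1,\dots,V_r$ with $|V_i|=\alpha_in$. Two vertices $u\in V_i$ and $v\in V_j$ are joined independently with probability $p_{ij}$, and $E_{ij}$ is the set of such edges. The low-temperature theorem of \cite{Park} assumes $\alpha_i=\Omega(1)$, fields of one sign, and one of the following conditions:
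\begin{enumerate}[label=(\Alph*)]
\item for all $i$, we have $p_{ii}=\Omega(1)$ and $\beta_{uv}=\Omega(1)$ on $E_{ii}$;
\item $r\ge2$, and for all $i\ne j$ we have $p_{ij}=\Omega(1)$ and $\beta_{uv}=\Omega(1)$ on $E_{ij}$.
\end{enumerate}

\subsection{Sampling with Arbitrary Fields at All Temperatures}
Running times count operations on real numbers, including $\exp$, $\log$ and uniform random draws.

\begin{theorem}\label{thm:alg}
Fix $r\ge1$, $p\in(0,1]$ and $K\ge1$. With probability $1-n^{-\Omega(\log n)}$, the graph $G(n,[\alpha_i],[p_{ij}])$ has the following property. Let $\gamma\in\mathbb R^V$ be arbitrary, and let $[\beta_{uv}]$ be any nonnegative couplings such that each pair $i\le j$ satisfies one of these conditions:
\begin{enumerate}[label=(\roman*)]
\item $p_{ij}=0$;
\item $p_{ij}\ge p$ and $\max_{E_{ij}}\beta_{uv}\le K\min_{E_{ij}}\beta_{uv}$;
\item $p_{ij}\ge p$ and $\min_{E_{ij}}\beta_{uv}\ge1/(K\log n)$;
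\item $i\ne j$, and one of the pairs $(i,i)$, $(j,j)$ satisfies (iii).
\end{enumerate}
Then, for $\varepsilon\in(0,1/2)$, one can sample from $\mu$ within total variation distance $\varepsilon$ in time $n^{O(r^3K/p^2)}\log^2(1/\varepsilon)$. One can also estimate $Z$ within a factor $1\pm\varepsilon$, with probability at least $3/4$, in time $n^{O(r^3K/p^2)}\operatorname{poly}(1/\varepsilon)$.
\end{theorem}

The proof is given in Section~\ref{sec:pfalg}. The fields and couplings may be chosen after the graph is revealed. Condition (ii) puts no restriction on the temperature, which may depend on $n$ and differ from block to block. Conditions (iii) and (iv) cover every model satisfying (A). A model satisfying (B) is covered whenever each diagonal block satisfies one of (i)--(iii), which is the case for ferromagnetic RBMs.

The proof uses only a deterministic property of $J$. Let $t\ge\log(n+1)$ be a positive integer and let $\delta\in(0,1]$. Put $\widehat J_{uv}=\min(J_{uv},1/t)$, and write $J(S,T)=\sum_{u\in S,v\in T}J_{uv}$, and likewise for $\widehat J$. Given a partition $V_1,\dots,V_r$, we call the block $(i,j)$ \emph{dense with scale} $b_{ij}\in[0,1/t]$ if $\widehat J_{uv}\le b_{ij}$ on $V_i\times V_j$ and
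\begin{equation}\label{eq:dense}
\widehat J(S,T)\ge\delta\,b_{ij}|S||T|\qquad\text{for all }S\subseteq V_i,\ T\subseteq V_j\text{ with }|S|,|T|\ge t.
\end{equation}
By averaging, it suffices to check \eqref{eq:dense} for $|S|=|T|=t$. A zero block is dense with scale $0$. We call a block \emph{strong} if it is dense with scale $1/t$. Finally, $J$ is \emph{$(r,t,\delta)$-dense} if there is a partition into $r$ parts, possibly empty, such that for all $i,j$ either $(i,j)$ is dense or one of $(i,i)$, $(j,j)$ is strong. Every principal submatrix of such a matrix is again $(r,t,\delta)$-dense.

\begin{theorem}\label{thm:mf}
If $J$ is $(r,t,\delta)$-dense, then for every $\gamma\in\mathbb R^V$,
\[
0\le\log Z-\MF\le550\,r^3t/\delta .
\]
\end{theorem}

The proof is given in Section~\ref{sec:pfmf}. In the setting of Theorem~\ref{thm:alg} the bound is $O(\log n)$. This order cannot be improved: the critical Curie-Weiss model has $\MF=n\log2$ and $Z=\Theta(n^{1/4}2^n)$.

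\subsection{Lower Bounds}
The Swendsen-Wang sampler cannot replace the algorithm of Theorem~\ref{thm:alg}. It is slow even for the field distribution used in the experiments of \cite{Park}.

\begin{theorem}\label{thm:sw}
Suppose that $\alpha_i=\Omega(1)$ for all $i$ and that (A) or (B) holds. Let the fields be independent and uniform on $[-a,a]$, where $a>0$ is a constant. With probability $1-e^{-\Omega(n)}$ over the graph and the fields, the Swendsen-Wang sampler has $T_{\rm mix}=e^{\Omega(n)}$.
\end{theorem}

Our last theorem concerns the assumptions of Theorem~\ref{thm:alg}. Neither those on the couplings nor that on the edge density can be relaxed by a polynomial factor, and under (B) some condition on the diagonal blocks is needed.

\begin{theorem}\label{thm:hard}
Fix $\theta\in(0,1/2)$. An FPRAS for $Z$ with arbitrary fields in any one of the following settings would give an FPRAS for \#BIS:
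\begin{enumerate}[label=(\alph*)]
\item the complete graph with all couplings in $[n^{-\theta},n^{\theta}]$;
\item $G(n,n^{-\theta})$ with all couplings equal, where the scheme need only work on a set of graphs of probability $1-o(1)$;
\item the complete graph split into two equal parts, with coupling $1$ between the parts and arbitrary nonnegative couplings inside them.
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:sw} and~\ref{thm:hard} have short proofs, given in Sections~\ref{sec:pfsw} and~\ref{sec:pfhard}.

\section{Proofs of Theorems}
\subsection{Notation}
For $U\subseteq V$ and a vector $x$, let $x_U$ be the restriction of $x$ to $U$ and let $M_U(x)=\sum_{u\in U}x_u$. We write $\Cov(\nu)$ for the covariance matrix of a distribution $\nu$ on $\{-1,1\}^V$. Set
\[
\ell=8t/\delta .
\]
We say that the part $V_i$ is \emph{active} under $\nu$ if the disagreement set $D$ of two independent samples from $\nu$ satisfies $\Pr(|D\cap V_i|\le\ell)<e^{-\ell}$.

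\subsection{Proof of Theorem~\ref{thm:mf}}\label{sec:pfmf}
The proof distinguishes two cases. If some part has a configuration of probability $e^{-O(t)}$, we fix that configuration and use induction on $r$. Otherwise we deform the Gibbs variational principle into the mean-field problem. The optimizer stays ferromagnetic during the deformation, and the second-order optimality condition bounds its covariances. As a result, each doubling of the deformation parameter $s$ costs only $O(1+ts)$.

The first two key lemmas show that, in the second case, all parts are active and no block is strong.

\begin{lemma}\label{lem:atom}
Let $\nu$ be an FIM. If $V_i$ is not active under $\nu$, then $\nu(\sigma_{V_i}=a)\ge e^{-22\ell}$ for some $a\in\{-1,1\}^{V_i}$.
\end{lemma}

\begin{lemma}\label{lem:strong}
If the block $(i,j)$ is strong, where possibly $i=j$, then $V_i$ or $V_j$ is not active under $\mu$.
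\end{lemma}

We now define the deformation. For $s\in[0,1]$, let
\begin{equation}\label{eq:g}
g(s)=\min_\nu\Big\{\KL(\nu\|\mu)+\frac s2\tr\big(J\Cov(\nu)\big)\Big\},
\end{equation}
where $\nu$ ranges over all distributions on $\{-1,1\}^V$. Fix a minimizer $\nu_s$ and put $\psi_s=\frac12\tr(J\Cov(\nu_s))$. If $\nu$ has mean $m$ and entropy $H(\nu)$, then the objective at $s=1$ equals $\log Z-H(\nu)-\frac12m^\top Jm-\gamma^\top m$. The product measure has the largest entropy among all measures with mean $m$, so
\[
g(1)=\log Z-\MF .
\]

\begin{lemma}\label{lem:interp}
For $0<s\le1/2$, the following hold.
\begin{enumerate}[label=(\alph*)]
\item The measure $\nu_s$ is an FIM with interaction matrix $(1-s)J$, and $g(2s)\le g(s)+s\psi_s$.
\item For every function $f$, the vector $c$ with $c_u=\Cov_{\nu_s}(\sigma_u,f)$ satisfies $s\,c^\top Jc\le\Var_{\nu_s}(f)$.
\item For every event $\cE$, we have $\mu(\cE)\ge e^{-2g(s)}\nu_s(\cE)^3$.
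\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:trace}
Suppose that every block is dense with scale less than $1/t$. If $0<s\le1/2$ and every part is active under $\nu_s$, then
\[
\psi_s\le\frac{r^2}2\Big(\frac1{\delta s}+16t\Big).
\]
\end{lemma}

Lemmas~\ref{lem:atom}--\ref{lem:trace} are proved in Appendix~\ref{app:mf}. We prove the theorem by induction on $r$, the case $r=0$ (no vertices) being trivial. Set
\[
B=11r^2t/\delta,\qquad A=2B+66\ell\le550r^2t/\delta .
\]

\paragraph{Case 1: $\mu(\sigma_{V_i}=a)\ge e^{-A}$ for some $i$ and $a$.}
This includes the case of an empty part. Let $Z_a$ be the total weight of the configurations with $\sigma_{V_i}=a$, so that $\log Z\le\log Z_a+A$. Let $\MF_a\le\MF$ be the maximum of the mean-field objective subject to $x_{V_i}=a$. Up to the same additive constant, $\log Z_a$ and $\MF_a$ are the log-partition function and the mean-field value of an FIM on $V\setminus V_i$. Its matrix is $(r-1,t,\delta)$-dense. By induction,
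\[
\log Z-\MF\le A+550(r-1)^3t/\delta\le550r^3t/\delta .
\]

\paragraph{Case 2: $\mu(\sigma_{V_i}=a)<e^{-A}$ for all $i$ and $a$.}
By Lemma~\ref{lem:atom}, all parts are active under $\mu$, so by Lemma~\ref{lem:strong} no block is strong. Hence every block is dense with scale less than $1/t$. In particular, $J=\widehat J$ and all entries of $J$ are at most $1$.

Suppose that $0<s\le1/2$ and $g(s)\le B$. Lemma~\ref{lem:interp}(c) gives $\nu_s(\sigma_{V_i}=a)<e^{(2B-A)/3}=e^{-22\ell}$ for all $i$ and $a$. Since $\nu_s$ is an FIM, Lemma~\ref{lem:atom} shows that all parts are active under $\nu_s$. Lemmas~\ref{lem:interp}(a) and~\ref{lem:trace} then give
\begin{equation}\label{eq:double}
g(2s)\le g(s)+\frac{r^2}2\Big(\frac1\delta+16ts\Big).
\end{equation}
We claim that for $k=3t,3t-1,\dots,0$,
\begin{equation}\label{eq:boot}
g(2^{-k})\le1+\frac{r^2}2\Big(\frac{3t-k}\delta+16t\,2^{-k}\Big).
\end{equation}
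Taking $\nu=\mu$ in \eqref{eq:g} gives $g(s)\le sn^2/2$. As $2^{3t}\ge e^{2t}\ge n^2$, this proves \eqref{eq:boot} for $k=3t$. The right side of \eqref{eq:boot} never exceeds $1+\frac{19}2r^2t/\delta\le B$. Thus, if \eqref{eq:boot} holds for some $k\ge1$, then \eqref{eq:double} applies with $s=2^{-k}$ and gives \eqref{eq:boot} for $k-1$. At $k=0$ we obtain $\log Z-\MF=g(1)\le B$. This completes the proof of Theorem~\ref{thm:mf}.

\subsection{Proof of Theorem~\ref{thm:alg}}\label{sec:pfalg}
We use the following consequence of the results of Koehler \cite{Koehler} and of Sinclair and Jerrum \cite{SJ}. A proof is included in Appendix~\ref{app:alg}.

\begin{lemma}\label{lem:boost}
Suppose that we are given $\Delta$ such that $\log Z-\MF\le\Delta$ for every principal submatrix of $J$ and every field vector. Then for every $\gamma$, one can sample from $\mu$ within total variation distance $\varepsilon$ in time $e^{O(\Delta)}\operatorname{poly}(n)\log^2(1/\varepsilon)$. One can also estimate $Z$ within a factor $1\pm\varepsilon$, with probability at least $3/4$, in time $e^{O(\Delta)}\operatorname{poly}(n,1/\varepsilon)$.
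\end{lemma}

Let $t=2\lceil32\log(n+1)/p\rceil$ and $\delta=p/(8K)$. Suppose that $p_{ij}\ge p$, and let $S'\subseteq V_i$ and $T'\subseteq V_j$ be disjoint sets of size $t/2$. By the Chernoff bound, they are joined by fewer than $pt^2/8$ edges with probability at most $e^{-pt^2/32}\le n^{-2t}$. There are at most $n^t$ such pairs $(S',T')$ in all, so with probability at least $1-n^{-t}$ this happens for none of them. We assume this event. Any two sets $S\subseteq V_i$ and $T\subseteq V_j$ of size $t$ contain such a pair, so at least $pt^2/8$ pairs in $S\times T$ are edges.

A block satisfying (i) is dense with scale $0$. Under (ii), take $b_{ij}=\min(\max_{E_{ij}}\beta_{uv},1/t)$. Under (iii), take $b_{ij}=1/t$ and recall that $t\ge\log n$. In both cases $b_{ij}/K\le\widehat J_{uv}\le b_{ij}$ on $E_{ij}$, so \eqref{eq:dense} holds. Under (iii) the block is strong, which takes care of the blocks satisfying (iv). Hence $J$ and all its principal submatrices are $(r,t,\delta)$-dense. By Theorem~\ref{thm:mf}, Lemma~\ref{lem:boost} applies with $\Delta=550r^3t/\delta=O(r^3Kp^{-2}\log n)$. This completes the proof of Theorem~\ref{thm:alg}.

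\medskip
The same proof covers the random couplings $\beta_{uv}\sim\mathrm{Unif}(0,x)$ used in the experiments of \cite{Park}, for any $x=x(n)>0$, provided that each $p_{ij}$ is zero or at least $p$. Indeed, the edges with $\beta_{uv}\ge x/2$ form a stochastic partitioned graph with probabilities $p_{ij}/2$. We may therefore replace $p$ by $p/2$ in the definition of $t$, and use the scale $\min(x,1/t)$ with $\delta=p/32$.

\subsection{Proof of Theorem~\ref{thm:sw}}\label{sec:pfsw}
Consider only the edges in the blocks named in (A) or (B), whose couplings are $\Omega(1)$. By the Chernoff bound, with probability $1-e^{-\Omega(n)}$ every vertex has $\Omega(n)$ neighbors along these edges with field at least $a/2$, and $\Omega(n)$ with field at most $-a/2$. Let $\xi_v=\operatorname{sign}(\gamma_v)$. The edges cut by $\xi$ have total coupling $\Omega(n^2)$, while $\sum_v|\gamma_v|\le an$. So for large $n$ the all-plus configuration is more likely than $\xi$, and $\mu(\xi)\le1/2$.

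Run one step from $\xi$. All fields in the cluster $C$ of a vertex $v$ have sign $\xi_v$, so given $C$, the vertex changes spin with probability at most $\exp(-2\sum_{u\in C}|\gamma_u|)$. The cluster contains every neighbor joined to $v$ by a kept edge. Hence $v$ changes spin with probability at most
\[
\prod_{u\ne v:\ \xi_u=\xi_v}\Big(1-(1-e^{-2J_{uv}})(1-e^{-2|\gamma_u|})\Big)=e^{-\Omega(n)} .
\]
By a union bound, the chain stays at $\xi$ for $e^{\Omega(n)}$ steps with probability greater than $3/4$. This completes the proof of Theorem~\ref{thm:sw}.

\subsection{Proof of Theorem~\ref{thm:hard}}\label{sec:pfhard}
Let $H$ be a bipartite graph with $k$ vertices, sides $L,R$ and $I(H)$ independent sets. Adding an isolated vertex doubles $I(H)$, so we may assume that $1/k$ is much smaller than the required accuracy. For $\lambda\ge k$, let
\[
Z_H(\lambda)=\sum_\sigma\exp\Big(-\lambda\sum_{(u,v)\in E(H),\ u\in L,\ v\in R}(1+\sigma_u)(1-\sigma_v)\Big).
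\]
Regard $u\in L$ as occupied if $\sigma_u=1$, and $v\in R$ as occupied if $\sigma_v=-1$. Then $I(H)\le Z_H(\lambda)\le I(H)+2^ke^{-4k}$. Up to a known factor, $Z_H(\lambda)$ is the partition function of an FIM on $H$ with couplings $\lambda$ and mixed fields.

Next, a model on an induced subgraph $G[U]$ can be simulated on $G$. Subtract $J(\{u\},V\setminus U)$ from the field at each $u\in U$, and give each vertex outside $U$ the field $n+\sum_{(u,v)\in E}\beta_{uv}$. The configurations that are all-plus outside $U$ contribute a known factor times the partition function on $G[U]$. The other configurations together contribute at most $2^ne^{-2n}$ times as much. It therefore suffices to realize $Z_H(\lambda)$ on an induced subgraph, with $n=\operatorname{poly}(k)$.

For (a), take $n=\lceil k^{3/\theta}\rceil$. Put coupling $k$ on the edges of a copy of $H$ and coupling $k^{-3}$ on all other pairs. On $U=V(H)$, the small couplings change the partition function by a factor between $e^{-1/k}$ and $e^{1/k}$. For (c), take $n=2k$ and $U=V_1=V(H)$, with coupling $k$ on the edges of $H$ and $0$ on the other pairs inside the parts.

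For (b), take $n=k^C$ for a large integer $C=C(\theta)$, and sample the graph. Identify $V(H)$ with the first $k$ vertices. Reserve for each $e\in E(H)$ its own set of $\lfloor n/(2k^2)\rfloor$ further vertices, and let $w_e$ be the first vertex of that set adjacent to both ends of $e$. Since $2\theta<1$, all the $w_e$ exist with probability $1-o(1)$. Let $U=V(H)\cup\{w_e:e\in E(H)\}$. The remaining pairs in $U$ have not been examined, so with probability $1-O(k^4n^{-\theta})$ none of them is an edge. Take all couplings equal to $\beta=k+1$, and zero field at each $w_e$. Summing out the spin of $w_e$, for $e=(u,v)$, gives the factor $2\sqrt{\cosh2\beta}\,e^{\lambda\sigma_u\sigma_v}$ with $\lambda=\frac12\log\cosh2\beta\ge k$. This realizes $Z_H(\lambda)$, with the fields rounded to polynomially many bits. The reduction succeeds with probability $3/4-o(1)$, which we amplify by taking a median. This completes the proof of Theorem~\ref{thm:hard}.

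\section{Conclusion}
On dense stochastic partitioned graphs, mixed fields make the Swendsen-Wang sampler exponentially slow, but inference remains possible in polynomial time at every temperature. The exponent in our running time is large, and we have not tried to optimize it. It would be useful to find a practical cluster algorithm with the same guarantee, perhaps one guided by the minimum cuts used here. We also leave open the range between Theorems~\ref{thm:alg} and~\ref{thm:hard}, in which $K$ or $1/p$ grows with $n$ more slowly than any power.

\appendix

\section{Proofs of Key Lemmas for Theorem~\ref{thm:mf}}\label{app:mf}

\subsection{Proof of Lemma~\ref{lem:atom}}
Write $U=V_i$. Since $U$ is not active, we can fix the second sample so as to obtain $a'\in\{-1,1\}^U$ with $\nu(d\le\ell)\ge e^{-\ell}$, where $d(\sigma)=|\{u\in U:\sigma_u\ne a'_u\}|$. Then $z:=\E_\nu e^{-d}\ge e^{-2\ell}$. The function $d$ is affine, so $\rho=\nu e^{-d}/z$ is an FIM. As $\E_\rho e^d=1/z$, Jensen's inequality gives
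\begin{equation}\label{eq:cond}
\E_\rho[d\mid\cE]\le2\ell+\log\frac1{\rho(\cE)}\qquad\text{for every nonempty event }\cE.
\end{equation}
We fix the spins of $U$ in three rounds.

First let $U_+=\{u\in U:\rho(\sigma_u=1)\ge1/2\}$, and let $\cE_+$ be the event that all spins in $U_+$ equal $1$. For $u\in U_+$, the number $q_u=\rho(\sigma_u=-1)$ is at most $1/2$ and at most $\rho(\sigma_u\ne a'_u)$. By the FKG inequality and the bound $1-q\ge4^{-q}$ on $[0,1/2]$,
\[
\rho(\cE_+)\ge\prod_{u\in U_+}(1-q_u)\ge4^{-\E_\rho d}\ge4^{-2\ell}\ge e^{-3\ell}.
\]

Next let $\rho'=\rho(\cdot\mid\cE_+)$. This is an FIM on the remaining vertices, and $\E_{\rho'}d\le5\ell$ by \eqref{eq:cond}. Let $U_-=\{u\in U\setminus U_+:\rho'(\sigma_u=-1)\ge1/2\}$, and let $\cE_-$ be the event that all spins in $U_-$ equal $-1$. The same argument gives $\rho'(\cE_-)\ge4^{-5\ell}\ge e^{-7\ell}$.

Finally, each $u\in U\setminus(U_+\cup U_-)$ has $\rho(\sigma_u=-1)>1/2$ and $\rho'(\sigma_u=1)>1/2$. Hence $\rho(\sigma_u\ne a'_u)+\rho'(\sigma_u\ne a'_u)>1/2$, and there are at most $2(2\ell+5\ell)=14\ell$ such vertices. Given $\cE_+\cap\cE_-$, their most likely configuration has probability at least $2^{-14\ell}\ge e^{-10\ell}$.

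Altogether, $\rho(\sigma_U=a)\ge e^{-20\ell}$ for some $a$. Since $\nu=ze^d\rho\ge e^{-2\ell}\rho$, this completes the proof of Lemma~\ref{lem:atom}.

\subsection{Proof of Lemma~\ref{lem:strong}}
Take two independent samples from $\mu$, and let $\cE$ be the event $M_{V_i}(\tau)=M_{V_j}(\tau)=0$. The pair $(M_{V_i}(\sigma),M_{V_j}(\sigma))$ takes at most $(n+1)^2$ values, and $\cE$ says that the two samples give the same value. By the Cauchy-Schwarz inequality, $\Pr(\cE)\ge(n+1)^{-2}\ge e^{-2t}$.

Fix $\eta$ such that $d_i=|D\cap V_i|$ and $d_j=|D\cap V_j|$ both exceed $\ell$. Let $d=\max(d_i,d_j)$ and $W=D\cap(V_i\cup V_j)$. Let $\xi\in\{-1,1\}^W$ have sum zero on $D\cap V_i$ and on $D\cap V_j$. The sets $S=\{u\in D\cap V_i:\xi_u=1\}$ and $T=\{v\in D\cap V_j:\xi_v=-1\}$ are disjoint, and their sizes $d_i/2$ and $d_j/2$ are at least $t$. Writing $J_W$ for the submatrix on $W$, we get from \eqref{eq:dense} that
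\[
\mathbf 1^\top J_W\mathbf 1-\xi^\top J_W\xi\ge4J(S,T)\ge\delta d_id_j/t\ge8d .
\]
By \eqref{eq:tau}, $\Pr(\tau_W=\xi\mid\eta)$ is proportional to $\exp(\xi^\top J_W\xi)$ times
\[
\sum_{\zeta\in\{-1,1\}^{D\setminus W}}\exp\Big(\zeta^\top J_{D\setminus W}\zeta+2\sum_{u\in W,\ v\in D\setminus W}J_{uv}\xi_u\zeta_v\Big).
\]
Expanding the exponential and summing over $\zeta$ gives a power series in $\xi$ with nonnegative coefficients, so this sum is largest at $\xi=\mathbf1$. Therefore $\Pr(\tau_W=\xi\mid\eta)\le e^{-8d}$, and $\Pr(\cE\mid\eta)\le2^{2d}e^{-8d}\le e^{-\ell}$.

If both parts were active, we would get $e^{-2t}\le\Pr(\cE)\le3e^{-\ell}\le3e^{-8t}$, which is false for $t\ge1$. This completes the proof of Lemma~\ref{lem:strong}.

\subsection{Proof of Lemma~\ref{lem:interp}}
Write $\nu=\nu_s$, $\psi=\psi_s$ and $m=\E_\nu\sigma$. The term $\tr(J\Cov(\nu))=\E_\nu[\sigma^\top J\sigma]-m^\top Jm$ is a polynomial in the probabilities $\nu(\sigma)$, while $x\log x$ has slope $-\infty$ at zero. Hence the minimizer has full support. Let
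\[
Q(\sigma)=\tfrac12(\sigma-m)^\top J(\sigma-m),\qquad\text{so that }\E_\nu Q=\psi .
\]
The first-order condition says that $\log(\nu(\sigma)/\mu(\sigma))+sQ(\sigma)$ does not depend on $\sigma$. Its mean under $\nu$ is $g(s)$, so
\begin{equation}\label{eq:tilt}
\mu(\sigma)=\nu(\sigma)\,e^{sQ(\sigma)-g(s)} .
\end{equation}
Thus $\nu$ is the FIM with matrix $(1-s)J$ and fields $\gamma+sJm$. Using $\nu$ as a candidate in the definition of $g(2s)$ gives $g(2s)\le g(s)+s\psi$. This proves (a).

For (b), we may assume $\E_\nu f=0$. For small $|\epsilon|$, the measure $(1+\epsilon f)\nu$ is a distribution with mean $m+\epsilon c$. Along this line, the second derivative of the objective in \eqref{eq:g} at $\epsilon=0$ is $\Var_\nu(f)-s\,c^\top Jc$. It is nonnegative because $\nu$ is a minimizer.

For (c), we bound the lower tail of $Q$. Take two independent samples from $\nu$. Averaging over $\sigma'$ gives $\E[2\tau^\top J\tau\mid\sigma]=Q(\sigma)+\psi$. By Jensen's inequality and \eqref{eq:tau},
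\[
\E_\nu\,e^{-\frac{1-s}2(Q+\psi)}\le\E\,e^{-(1-s)\tau^\top J\tau}
=\E\bigg[\frac{2^{|D|}}{\sum_{\zeta\in\{-1,1\}^D}e^{(1-s)\zeta^\top J_D\zeta}}\bigg]\le1 .
\]
The last step is again Jensen's inequality: $J$ has zero diagonal, so $\zeta^\top J_D\zeta$ has mean zero for uniform $\zeta$. Restricting the left side to a nonempty event $\cE$ and applying Jensen's inequality once more, we get
\[
\E_\nu[Q\mid\cE]\ge-\psi+\frac2{1-s}\log\nu(\cE).
\]
Together with \eqref{eq:tilt}, this gives
\[
\mu(\cE)\ge e^{-g(s)}\,\nu(\cE)\,e^{s\,\E_\nu[Q\mid\cE]}\ge e^{-g(s)-s\psi}\,\nu(\cE)^{1+2s/(1-s)} .
\]
Finally, $s\psi=g(s)-\KL(\nu\|\mu)\le g(s)$ and $2s/(1-s)\le2$. This completes the proof of Lemma~\ref{lem:interp}.

\subsection{Proof of Lemma~\ref{lem:trace}}
The density condition says nothing about sets of fewer than $t$ vertices, so we must show that a large covariance cannot be concentrated on such a set. For this we use the following lemma, proved in Appendix~\ref{app:tech}.

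\begin{lemma}\label{lem:fk}
Let $i\ne j$, and let the block $(i,j)$ be dense with scale $b\in(0,1/t)$. Let $\tau$ be a zero-field FIM on a set $D\subseteq V$ with couplings $J'_{uv}\ge J_{uv}$. Put $L'=D\cap V_i$ and $R'=D\cap V_j$. If $|L'|\ge t$, then
\[
\E\big[M_{L'}(\tau)M_{R'}(\tau)\big]\ge\frac{\delta|L'|}4\Big(\E|M_{R'}(\tau)|-\frac3b\Big).
\]
\end{lemma}

All covariances below are taken under $\nu_s$. The covariances of spins are nonnegative, and $J_{uv}\le b_{ij}$ on each block. Hence $\psi_s\le\frac12\sum_{i,j}b_{ij}\Cov(M_{V_i},M_{V_j})$.

Fix a block with scale $b>0$. Name its two parts $L$ and $R$, possibly equal, so that $\Var(M_L)\le\Var(M_R)$. Put
\[
X=\Cov(M_L,M_R),\qquad Y=\Var(M_R)\ge X .
\]
It suffices to prove that $bX\le1/(\delta s)+16t$.

Take two independent samples from $\nu_s$, and set $\kappa=2\,\E|M_R(\tau)|$. Active parts are nonempty, so $\kappa$ and $Y$ are positive. For $u\in V$, let
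\[
c_u=\Cov(\sigma_u,M_R)=2\,\E[\tau_uM_R(\tau)]\in[0,\kappa].
\]
The entries of $c_L$ sum to $X$, and those of $c_R$ sum to $Y$.

\paragraph{Case 1: $X\ge t\kappa$.}
The vectors $tc_L/X$ and $tc_R/Y$ have entries in $[0,1]$ that sum to the integer $t$. Each is therefore a convex combination of indicator vectors of $t$-element sets. By \eqref{eq:dense} and the nonnegativity of $c$ and $J$,
\[
c^\top Jc\ge\sum_{u\in L,\,v\in R}c_uJ_{uv}c_v\ge\delta bXY .
\]
Lemma~\ref{lem:interp}(b) with $f=M_R$ gives $s\delta bXY\le Y$. Hence $bX\le1/(\delta s)$.

\paragraph{Case 2: $X<t\kappa$ and $L=R$.}
Here $\kappa^2\le4\,\E[M_R(\tau)^2]=2X$. Hence $X<2t^2$ and $bX<2t$.

\paragraph{Case 3: $X<t\kappa$ and $L\ne R$.}
Given $\eta$, the vector $\tau$ is a zero-field FIM on $D$ with couplings $2(1-s)J\ge J$. In particular, $\E[M_L(\tau)M_R(\tau)\mid\eta]\ge0$ for every $\eta$. When $|D\cap L|>\ell$, this fact and Lemma~\ref{lem:fk} give
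\[
\E[M_L(\tau)M_R(\tau)\mid\eta]\ge\frac{\delta\ell}4\Big(\E\big[|M_R(\tau)|\,\big|\,\eta\big]-\frac3b\Big).
\]
Since $L$ is active, the other values of $\eta$ contribute at most $ne^{-\ell}\le1\le1/b$ to $\E|M_R(\tau)|$. Therefore
\[
X=2\,\E[M_L(\tau)M_R(\tau)]\ge\frac{\delta\ell}2\Big(\frac\kappa2-\frac4b\Big)=2t\Big(\kappa-\frac8b\Big).
\]
Combined with $X<t\kappa$, this gives $\kappa<16/b$, and so $bX<16t$. This completes the proof of Lemma~\ref{lem:trace}.

\section{Proof of the Key Lemma for Theorem~\ref{thm:alg}}\label{app:alg}
In this section we prove Lemma~\ref{lem:boost}, following \cite{Koehler} and \cite{SJ}.

\paragraph{Computing the mean-field value.}
We first compute $\MF$ from below, within additive error $1$, for any FIM on at most $n$ vertices. Let $q=4n^2$, and restrict each $x_v$ to the grid $\{-1+2k/q:0\le k\le q\}$. To see that this costs at most $1$, round the coordinates of a maximizer independently to neighboring grid points, preserving their means. The multilinear part of the objective is preserved in expectation. Each entropy term changes by at most $h(-1+2/q)\le2/\sqrt q=1/n$.

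Now write $x_v=-1+\frac2q\sum_{k=1}^qy_{v,k}$ with $y_{v,k}\in\{0,1\}$. Replace $h(x_v)$ by $\sum_ky_{v,k}\lambda_k$, where $\lambda_k=h(-1+2k/q)-h(-1+2(k-1)/q)$. By concavity the $\lambda_k$ decrease, so for a given $x_v$ the maximum of this sum is exactly $h(x_v)$. The objective is now a quadratic function of $y$ with nonnegative quadratic coefficients. One minimum cut computation maximizes it \cite{PR}, in $\operatorname{poly}(n)$ operations.

\paragraph{The walk on the tree.}
Order the vertices, and consider the binary tree of depth $n$ whose nodes are the assignments $a$ to initial segments. Let $Z_a$ be the total weight of the configurations extending $a$. It is an explicit factor times the partition function of an FIM on the remaining vertices. So in polynomial time we can compute a number $\widehat Z_a$ with
\[
Z_a/\Gamma\le\widehat Z_a\le Z_a,\qquad\Gamma=e^{\Delta+1},
\]
and with $\widehat Z_a=Z_a$ at the leaves. Give the edge from $a$ to its parent the conductance $\widehat Z_a$. Consider the lazy random walk with these conductances, and let $\pi$ be its stationary distribution.

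The total conductance $W$ is at most $nZ$. Conditioned on the leaves, $\pi$ is exactly $\mu$. The leaves have mass $Z/(2W)\ge1/(2n)$, and the root has mass at least $1/(2n\Gamma)$. The subtree at a non-root node $a$ has mass at most $nZ_a/W$, while the stationary flow across the edge above $a$ is $\widehat Z_a/(4W)$. Paths in the tree have length at most $2n$. The canonical path bound \cite{Sinclair} therefore shows that the inverse spectral gap is at most
\[
\max_a\ 2n\cdot\frac{nZ_a}W\cdot\frac{4W}{\widehat Z_a}\le8n^2\Gamma .
\]
After $O(n^2\Gamma\log(n\Gamma/\varepsilon))$ steps from the root, the walk is within distance $\varepsilon/(16n)$ of $\pi$. It is then at a leaf with probability at least $1/(4n)$, and conditioned on this its law is within $\varepsilon/2$ of $\mu$. We make $\lceil4n\log(2/\varepsilon)\rceil$ independent runs and output the first endpoint that is a leaf, or an arbitrary configuration if there is none. The output is within distance $\varepsilon$ of $\mu$.

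\paragraph{Estimating $Z$.}
The sampler also applies after any spins have been fixed. As in \cite{JVV}, fix the spins one at a time to their empirically more likely values, and estimate each conditional probability within a factor $1\pm\varepsilon/(4n)$ from $\operatorname{poly}(n,1/\varepsilon)$ samples. The weight of the final configuration divided by the product of these estimates is the required estimate of $Z$. This completes the proof of Lemma~\ref{lem:boost}.

\section{Proof of the Technical Lemma}\label{app:tech}
In this section we prove Lemma~\ref{lem:fk}. Let $\omega$ be the random-cluster configuration on $D$ with couplings $J'$, coupled with $\tau$. Let $C_u$ be the cluster of $u$, and put $k(C)=|C\cap R'|$. Then $\E[\tau_uM_{R'}(\tau)]=\E\,k(C_u)$. We abbreviate $J(\{u\},T)$ to $J(u,T)$.

Fix $u\in L'$ and condition on all edges not incident to $u$. These edges split $D\setminus\{u\}$ into components. For each component $P$, attaching it to $u$ has weight $1-e^{-2J'(u,P)}$, and leaving it unattached has weight $2e^{-2J'(u,P)}$. The weights multiply over the components, so $P$ is attached with probability $\tanh J'(u,P)$. Every cluster of $\omega$ other than $C_u$ is one of these components. Hence
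\[
\E\,k(C_u)=\E\sum_Pk(P)\tanh J'(u,P)\ge\E\sum_{C\ne C_u}k(C)\tanh J(u,C\cap R').
\]
We add $\E\,k(C_u)$ to both sides to cover the missing term $C=C_u$. Using $\tanh x\ge x/(1+x)$ and $J(u,C\cap R')\le bk(C)$, we obtain
\[
2\,\E[\tau_uM_{R'}(\tau)]\ge\E\sum_C\frac{k(C)}{1+bk(C)}\,J(u,C\cap R').
\]
Let $\phi(k)=bk/(1+bk)\in[0,1]$ and $N=\sum_{v\in R'}\phi(k(C_v))=\sum_Ck(C)\phi(k(C))$. By \eqref{eq:dense}, fewer than $t$ vertices $v\in R'$ have $J(v,L')<\delta b|L'|$. Summing the last display over $u\in L'$ therefore gives
\begin{equation}\label{eq:fk1}
2\,\E[M_{L'}(\tau)M_{R'}(\tau)]\ge\E\sum_{v\in R'}\frac{J(v,L')}b\,\phi(k(C_v))\ge\delta|L'|\,(\E N-t).
\end{equation}

It remains to compare $N$ with $|M_{R'}(\tau)|$. Given $\omega$, the variable $M_{R'}(\tau)$ is the sum of the numbers $k(C)$ with independent uniform signs. Thus
\[
\E\big[|M_{R'}(\tau)|\,\big|\,\omega\big]\le\sum_{k(C)>1/b}k(C)+\Big(\sum_{k(C)\le1/b}k(C)^2\Big)^{1/2}\le2N+\frac1{4b}.
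\]
The second inequality uses $\sqrt x\le bx+1/(4b)$, together with $\phi(k)\ge1/2$ for $k>1/b$ and $\phi(k)\ge bk/2$ for $k\le1/b$. Since $t\le1/b$, it follows that
\[
\E N-t\ge\frac12\Big(\E|M_{R'}(\tau)|-\frac9{4b}\Big)\ge\frac12\Big(\E|M_{R'}(\tau)|-\frac3b\Big).
\]
Substituting this into \eqref{eq:fk1} completes the proof of Lemma~\ref{lem:fk}.

\end{document}
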